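# Pair-Matching with Many Communities: Exact Regret and the Critical Sampling Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pair-matching, an algorithm queries $T$ distinct pairs of nodes in a stochastic block model and uses each node at most $B$ times. Its sampling regret is the expected number of queried pairs that join different communities. Giraud, Issartel, Lehéricy and Lerasle found the order of the optimal regret for two communities, and conjectured it for $K$ communities when $B=\infty$. We determine the optimal regret up to a factor $1+o(1)$, for fixed connection probabilities, large $K$ and long horizons.

There is a sharp phase transition at $B=CK$, where $C$ is an explicit series. Below it, almost all queries of any strategy are mismatches. Above it, a positive fraction are good, and we compute the best fraction. The critical constraint is smaller by a factor of order $\log K$ than the information-theoretic threshold for clustering. Without constraint, the optimal regret is $(1+o(1))\,CK\sqrt{2T}$.

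## 1 Introduction

### 1.1 Motivation

A platform that pairs its users learns about them only by trying pairs, and each user accepts a limited number of trials. A user of known type is therefore a scarce resource. Their trials can be spent on good partners, or on finding the types of newcomers, who become resources in turn. With many types this second use is expensive, and the system may be unable to sustain itself.

### 1.2 Problem

Giraud, Issartel, Lehéricy and Lerasle [8] formalized this problem in a stochastic block model (SBM), with connection probability $p$ within communities and $q<p$ between them. Let $s=(p-q)^2/(p+q)$. For two communities and bounded $p/q$, they showed that the optimal sampling regret has order
$$T\wedge\frac{\sqrt T\vee (T/B)}{s}.$$
For $K$ communities and $B=\infty$, they conjectured the order $T\wedge\big((K\log K/s)^2\vee K\sqrt T/s\big)$.

Their algorithms begin by clustering a core-set. With $K$ communities, clustering takes of order $K\log K/s$ observations per node [1, 4], and conjecturally $K^2/s$ in polynomial time [5]. One might therefore expect that nothing can be gained when $B\ll K\log K/s$. We ask how large $B$ really has to be, and what the best possible regret is, constants included.

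### 1.3 Contribution

Fix any $0<q<p<1$, and let $K\to\infty$ with $(\log K)^2\ll\log T\ll K$. We prove the following equivalents for the optimal sampling regret.

| Constraint | Optimal sampling regret |
|---|---|
| $B/K\to b\le C_{\rm one}$ | $T$ |
| $B/K\to b>C_{\rm one}$ | $2T/a(b)$, where $a(b)>2$ |
| $K\ll B\ll\sqrt{T/K}$ | $2C_{\rm all}KT/B$ |
| $B\gg\sqrt{T/K}$ | $C_{\rm one}K\,\big(\sqrt{2T}\vee 2T/B\big)$ |

Here
$$C_{\rm one}=\exp\sum_{n\ge1}\frac{1-\mathrm{TV}\big(\mathrm{Bin}(n,p),\mathrm{Bin}(n,q)\big)}{n},\tag{1.1}$$
and $C_{\rm all}$ and $a(b)$ are defined in Section 2.2. For $(p,q)=(0.6,0.4)$, the critical constraint is $15K$. The last line of the table gives the sharp constant in the long-horizon term of the conjecture of [8].

The main difficulty is in the lower bounds. The usual argument changes the label of one node and treats all other labels as known. It credits each query with information about both endpoints, even when nothing is known about either. This loses a constant factor and hides the phase transition. We show that, to first order, a query helps only one endpoint, and only once the other has been identified.

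### 1.4 Related literature

The closest work is [8]. Adaptive sampling for community recovery is studied in [2, 15], and adaptive detection of a dense subgraph in [9]. Mazumdar and Saha [12] show that classifying every node needs at least of order $K/s$ queries per node. These papers count all queries, and do not consider regret under a per-node constraint. Learning under capacity constraints appears in [10], where the types on one side of the market are known.

Our screening routines use classical ideas. These are the optimality of sequential probability ratio tests [14], their use in searching many populations [3, 11], and the rule of sampling the most likely candidate [6]. The division into core-set, expansion and exploitation comes from [8], where a change of node labels also drives the lower bound. Lemma 9 is a sequential form of the bound of Russo and Zou [13].

### 1.5 Organization and notation

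Section 2 gives the setting. Section 3 treats loose constraints, Section 4 contains the main result, and Section 5 discusses its scope. The proofs are in the appendix.

We write $u\ll v$ for $u=o(v)$, and $\mathrm{kl}=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$. The letter $c$ denotes positive constants that do not depend on $K$, $T$ or $B$.

## 2 Setting and Problem Formalization

### 2.1 $K$-Classes SBM and Strategies

The nodes are $1,2,\dots$, with independent labels $Z_v$, uniform on $\{1,\dots,K\}$. A pair is *good* if its labels agree and *bad* otherwise. Given the labels, the variables $A_{uv}$ are independent and Bernoulli, with mean $p$ for good pairs and $q$ for bad pairs.

A strategy knows $p,q,K,T,B$. It queries $T$ pairs sequentially, possibly at random, and observes their values $A_{uv}$. As in [8], it obeys two rules.

**Non-redundancy (NR).** No pair is queried twice.

**Sparse sampling (SpS).** No node belongs to more than $B$ queried pairs, where $1\le B\le\infty$.

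Let $N^{bad}$ be the number of bad queries, and let $R(T,B)$ be the infimum of $\mathbb E N^{bad}$ over all strategies. Put $\bar B=B\wedge\sqrt{2T}$. Limits are taken in the following regime.

**Horizon (H).** The parameters $0<q<p<1$ are fixed, $K\to\infty$, and $(\log K)^2\ll\log T\ll K$.

**Remark.** The results also hold in the exactly balanced model of [8] with $n\ge T^3$ nodes. A strategy meets at most $2T$ nodes. Under a uniform balanced partition, their labels are within total variation $O(T^2/n)$ of independent labels, so the regret changes by $O(1)$.

### 2.2 A Sequential Testing Problem

Suppose a newcomer is queried against known members of one community. The answers $\xi_1,\xi_2,\dots$ are independent and Bernoulli. We write $\mathbb P_p$ or $\mathbb P_q$ for their law, according to their mean. Set
$$\ell(1)=\frac pq,\qquad \ell(0)=\frac{1-p}{1-q},\qquad \rho=\ell(1)\vee\frac1{\ell(0)},\qquad L_n=\prod_{i\le n}\ell(\xi_i).$$
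A randomized stopping time $\tau\ge 0$ is a rule for giving up on this community. The function
$$F(x)=\inf\{\mathbb P_p(\tau<\infty):\ \mathbb E_q\tau\le x\}$$
is the smallest probability of giving up on the right community, when a wrong one may cost $x$ queries on average. Define
$$C_{\rm all}=\int_0^\infty F,\qquad a(b)=\sup_{0<x\le b}\frac{b\,(1-F(x))+xF(x)}{\int_0^xF}.\tag{2.1}$$
For $0<\lambda\le1$, let $\tau_\lambda=\min\{n\ge1:L_n\le\lambda\}$ and $x_\lambda=\mathbb E_q\tau_\lambda$.

**Lemma 1.**

1. *$F$ is convex, decreasing and 1-Lipschitz. It equals $1-x/C_{\rm one}$ on $[0,x_1]\supset[0,1]$.*
2. *$\mathbb P_p(\tau_\lambda<\infty)=F(x_\lambda)$, and $F$ has a supporting line of slope $-\lambda/C_{\rm one}$ at $x_\lambda$.*
3. *$\frac1{\mathrm{kl}}\le C_{\rm all}\le C_{\rm one}\le\frac{1-q}{1-p}\cdot\frac1{\mathrm{kl}}$.*
4. *The function $a$ is continuous, and $1+b/C_{\rm one}\le a(b)\le1+b/C_{\rm all}$. Moreover, $a(b)>2$ if and only if $b>C_{\rm one}$.*

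For example, when $p+q=1$, the graph of $F$ is the polygon through the points $\big(j/(p-q),(q/p)^j\big)$, $j\ge0$. Then $C_{\rm one}=p/s$ and $C_{\rm all}=1/(2s)$.

## 3 Warm-up: Loosely Constrained Pair-Matching

### 3.1 Optimal Regret

**Theorem 2.** *Assume (H) and $B\gg\sqrt{T/K}$. Then*
$$R(T,B)\sim 2C_{\rm one}KT/\bar B.$$
*In particular, $R(T,\infty)\sim C_{\rm one}K\sqrt{2T}$.*

Spending the budget on good pairs requires $2T/\bar B$ identified nodes. In this regime, they must be concentrated in $o(K)$ communities. Each then costs $C_{\rm one}K$ bad queries.

### 3.2 Algorithm

The algorithms replace $B$ by $\lfloor\bar B\rfloor$. A *pool* is an ordered list of nodes believed to share a label. It is *pure* if they do. A member is *available* if it has been queried fewer than $B$ times. Let $h_K=\lceil c_0\log K\rceil$ and $h_T=\lceil c_0\log T\rceil$, where $c_0=c_0(p,q)$ is large.

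> **Function GROW$(h,n)$.** Do the following for $n$ fresh nodes in turn. Abort if the pool has fewer than $h$ available members. Otherwise, query the node against the oldest available members, called its *references*. Discard it as soon as its likelihood ratio is at most 1 after an answer. Append it to the pool if it survives $h$ answers.

The first step below does no clustering. It guesses that a few nodes share a label, grows a pool from them, and checks the outcome.

> **One-Community Algorithm** (accuracy $\varepsilon$)
>
> **Step 1: finding a core-set.** Repeat the following attempt, with fresh nodes, until one passes.
> 1. Form a pool of $2h_K$ nodes and run GROW$(h_K,K^5)$.
> 2. Among the members never used as references, form a row of $K^3$ groups of size $h_T$. The attempt fails if GROW aborted or there are too few such members.
> 3. Query all pairs in the same group or in adjacent groups. The attempt passes if, in every union of two adjacent groups, each node is linked to at least a fraction $(3p+q)/4$ of the others. The groups then form the *core-set*.
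>
> **Step 2: expanding.** With the core-set as pool, run GROW$(h_T,n)$ for $n=\lceil 2(1+\varepsilon)C_{\rm one}KT/(x_1B)\rceil$.
>
> **Step 3: exploiting.** On the new members never used as references, query a regular graph whose degree is the largest even integer at most $B-h_T$.

Both of our algorithms stop after $T$ queries. If they cannot continue before then, they spend the remaining queries on disjoint fresh pairs.

## 4 Constrained Optimal Pair-Matching

### 4.1 Main Results

**Theorem 3.** *Assume (H).*

1. *If $B/K\to b\in(0,\infty)$, then*
$$\frac{R(T,B)}T\longrightarrow 1\wedge\frac2{a(b)}.$$
*The limit is smaller than 1 if and only if $b>C_{\rm one}$.*
2. *If $K\ll B\ll\sqrt{T/K}$, then $R(T,B)\sim2C_{\rm all}KT/B$.*

The formula can be read as follows. Test a newcomer against all communities, and discard it after $xK$ queries. This takes $K\int_0^xF$ queries on average, and succeeds with probability $1-F(x)$. An accepted node is eventually used $bK$ times, and a discarded node $xK$ times. Hence $a(b)-1$ is the largest amount of new capacity created per unit of capacity consumed. The transition occurs where this reproduction number equals one.

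When $(1-q)/(1-p)$ is close to 1, all regimes merge into one formula.

**Corollary 4.** *Under (H), uniformly in $1\le B\le\infty$,*
$$1-o(1)\ \le\ \frac{R(T,B)}{T\,\big(1\wedge\frac{2K}{K+\bar B\,\mathrm{kl}}\big)}\ \le\ \frac{1-q}{1-p}+o(1).$$

### 4.2 Algorithm with Sparse Sampling

The parameters are $\varepsilon>0$, a number $0<x<\liminf B/K$, and an integer $J$ with $x_{1/J}>x$. Put $\lambda_j=1-(j-1)/J$.

> **Function SEARCH.** Take a fresh node and order the $K$ pools uniformly at random. Keep one likelihood ratio per pool. In round $j=1,\dots,J$, visit the pools in order. At each pool, query further available members until its likelihood ratio reaches the stopping time $\tau_{\lambda_j}$.
>
> As soon as some ratio is at least $T^3$, stop and add the node to that pool. Otherwise, discard the node after $\lfloor xK\rfloor$ queries or at the end of round $J$.

Let $X$ be the number of queries made by SEARCH with pure, inexhaustible pools. Set $W=B$ if the node is accepted and $W=X$ otherwise.

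> **All-Communities Algorithm**
>
> **Step 1: finding $K$ core-sets.** Produce core-sets as in Section 3.2. Compare each new one with every stored one, by querying a perfect matching between two groups not used in earlier comparisons. Store it if all these matchings have edge density below $(p+q)/2$. Stop when $K$ core-sets are stored. Abort if $K^2$ core-sets do not suffice.
>
> **Step 2: expanding.** With the stored core-sets as pools, run SEARCH $n=\lceil2(1+\varepsilon)T/\mathbb EW\rceil$ times.
>
> **Step 3: exploiting.** While possible, query a new pair of available members of the same pool.

## 5 Discussion

### 5.1 The Role of the Horizon

The lower bounds of Theorem 3 need only $K,T\to\infty$ and $\log T\ll K$. In Theorem 2, the lower bound needs only $K\to\infty$ and $T\ge K^6$ in place of (H).

The condition $\log T\gg(\log K)^2$ pays for the guesses in Step 1. The algorithms run in time polynomial in $T$, but $T$ is superpolynomial in $K$, so there is no conflict with the computational barrier conjectured in [5]. We do not determine the critical constraint at polynomial horizons, nor the term $(K\log K/s)^2$ in the conjecture of [8].

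### 5.2 Other Regimes

Our constants are exact as $K\to\infty$. The proofs do not give the exact constant for fixed $K$, in particular for $K=2$. When $B\asymp\sqrt{T/K}$, they show only that the constant lies between $C_{\rm all}$ and $C_{\rm one}$.

## A Proof of the Lower Bounds

### A.1 Early Queries

It suffices to consider deterministic strategies that number the nodes in order of appearance. Only nodes $1,\dots,2T$ then occur. All estimates below are uniform over strategies.

Let $e_t$ be the $t$-th query, $A_t$ its answer, and $\mathcal H_t$ the history up to time $t$. The *partners* of $v$ at time $t$ are the nodes queried with it so far. Let $d_v(t)$ be their number. Let $d_{v,k}(t)$ be the number with label $k$, and $L_{v,k}(t)$ the product of $\ell(A_{uv})$ over those.

Let $\mathbb P^v$ be the law under which every query involving $v$ has a Bernoulli$(q)$ answer. Under $\mathbb P^v$, the label $Z_v$ is independent of the history and the other labels. For any function $\xi$ of $(Z,\mathcal H_t)$,
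$$\mathbb E\xi=\mathbb E^v[\xi\,L_{v,Z_v}(t)].\tag{A.1}$$
Define $\mathbb P^{uv}$ in the same way for two nodes.

Fix $M>0$, and put $D=\lfloor MK\rfloor$ and
$$\delta_v=T\wedge\min\{t:d_v(t)=D\},\qquad \nu=\sum_v\mathbb E^v d_v(\delta_v).$$
For an integer $m>2M$, let
$$\theta_v(m)=\min\{t\le T:\ d_{v,Z_v}(t)=m\ \text{ or }\ d_v(t)=D\},$$
with $\min\emptyset=\infty$. An *incidence* is a pair $(t,v)$ with $v\in e_t$. It is *$m$-early* if $t\le\theta_v(m)$. A query is $m$-early if one of its two incidences is.

**Lemma 5.** *The expected number of $m$-early incidences lies between $\frac12\rho^{-2M}\nu$ and $\rho^m\nu$. The expected number of those belonging to good queries is at most $\rho^m\nu/K$.*

*Proof.* For $t\le\delta_v$, at least half of the labels satisfy $d_{v,k}(t)\le2M$. Therefore
$$\tfrac12\rho^{-2M}\le w_v(t):=\frac1K\sum_kL_{v,k}(t)\mathbf 1\{d_{v,k}(t)<m\}\le\rho^m.\tag{A.2}$$
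By (A.1), the probability that $(t,v)$ is an $m$-early incidence equals $\mathbb E^v[w_v(t-1);\,v\in e_t,\,t\le\delta_v]$. Requiring $e_t$ to be good keeps a single term of $w_v$. Sum over $t$ and $v$. ∎

Once $m$ is fixed, we write $\theta_v=\theta_v(m)$, say "early" for $m$-early, and say that $v$ is *exposed* at time $\theta_v$. We use the following notation:

- $Y$ is the number of early queries, and $G$ is the number of good early queries;
- $S^*$ is the set of nodes that are ever exposed;
- $S=\{v:d_{v,Z_v}(\delta_v)\ge m\}\subset S^*$ consists of those exposed by their good queries.

We have $|S^*|\le|S|+2Y/D$ and $|S|\le2G$. Also $Y\ge\sqrt{T/2}$, since at least $\sqrt{2T}$ nodes appear and the first query of each is early. By Lemma 5, $\nu\to\infty$ and
$$\nu\le4\rho^{2M}\mathbb EY,\qquad \mathbb EG+\mathbb E|S^*|=O(\mathbb EY/K),\qquad \mathbb EN^{bad}\ge(1-o(1))\,\mathbb EY.\tag{A.3}$$

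We will also use an elementary fact. A set of $N$ nodes contains at most $T\wedge(BN/2)\wedge(N^2/2)$ queries, and hence at most $\bar BN/2$.

### A.2 The Main Inequality

Define $\theta_u^v$ like $\theta_u$, but without counting $v$ in $d_{u,Z_u}$. A partner $u$ of $v$ is *visible* at time $t$ if $\theta_u^v\le t$, and *hidden* otherwise. Let $V_v(t)$ be the number of visible partners. Given the history, it does not depend on $Z_v$. It increases by at most 2 at each step.

Fix $b>0$ and set
$$x_v(t)=b\wedge\frac{V_v(t)}K,\qquad I_v(t)=\mathbf 1\{d_{v,Z_v}(t)<m\},\qquad y_v=\sum_{t\le\delta_v}I_v(t)\,\Delta x_v(t),$$
where $\Delta x(t)=x(t)-x(t-1)$. Thus $Ky_v$ essentially counts the partners of $v$ that were queried and exposed before $v$ was exposed.

**Proposition 6.** *For all $b,M,\varepsilon_0>0$, there is $m>2M$ such that, as $K,T\to\infty$ with $\log T\ll K$,*
$$K\,\mathbb E\Big[b|S|+\sum_{v\notin S}y_v-a(b)\sum_vy_v\Big]\le(\varepsilon_0+o(1))\,\mathbb EY.\tag{A.4}$$

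*Proof.* Write $a=a(b)$. For a given node $v$, a process $\beta$ and a nondecreasing path $x$ in $[0,b]$ with $x(0)=0$, put
$$\langle\beta,x\rangle=(b-x(\delta_v))\,\beta(\delta_v)+a\sum_{t\le\delta_v}\beta(t)\,\Delta x(t).$$
This functional is linear and nondecreasing in $\beta$. Node $v$ contributes $b-\langle I_v,x_v\rangle$ to the bracket in (A.4). By (A.1), the left side of (A.4) equals
$$K\sum_v\mathbb E^v\big[b-\langle w_v,x_v\rangle\big].\tag{A.5}$$

We now bound $w_v(t)$ from below. Fix $\varepsilon>0$ and take $\Lambda$ from Lemma 8. For each label $k$, consider the first $m$ partners of $v$ with that label, and keep those visible at time $t$. Their answers, in query order, form a word of length $n_k$ with likelihood ratio $\hat L_k$. Define two families of coefficients, equal to zero in all cases not listed.

- If $u$ is a hidden partner with label $k$, let
$$\beta^{hid}_{uv}(t)=\frac{p-q}{q(1-q)}\,\mathbf 1\{d_{v,k}(t)<m\}\,\hat L_k\prod_{u'}\ell(A_{u'v}),$$
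where $u'$ ranges over the hidden partners with label $k$ queried before $u$.
- Let $f$ be the right tangent to $F$ at $\varepsilon\lfloor x_v(t)/\varepsilon\rfloor$. Apply Lemma 8 to $f$ and the word of label $k$. If $u$ contributes to this word, let $\beta^{vis}_{uv}(t)$ be the resulting coefficient of $A_{uv}-q$.

Since $\ell(A)-1=\frac{p-q}{q(1-q)}(A-q)$, telescoping over the hidden partners gives
$$(L_{v,k}-\hat L_k)\,\mathbf 1\{d_{v,k}<m\}=\sum_{u:Z_u=k}(A_{uv}-q)\,\beta^{hid}_{uv}.$$
Moreover, $\hat L_k\mathbf 1\{d_{v,k}<m\}\ge\hat L_k\wedge\Lambda-\Lambda d_{v,k}/m$. Lemma 8 then yields
$$L_{v,k}\mathbf 1\{d_{v,k}<m\}\ge f(n_k)-\varepsilon n_k-\frac{\Lambda d_{v,k}}m+\sum_{u:Z_u=k}(A_{uv}-q)(\beta^{vis}_{uv}+\beta^{hid}_{uv}).$$

Average this over $k$. The function $f$ is affine and nonincreasing, and $\sum_kn_k\le V_v$. Also $f(x_v)\ge F(x_v)-\varepsilon x_v$, because $F$ is 1-Lipschitz and affine on $[0,1]$. At every time with nonzero weight in $\langle\cdot,x_v\rangle$, we have $V_v\le bK+2$, so $V_v/K-x_v=o(1)\,d_v/K$. At those times,
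$$w_v\ge F(x_v)-\Big(2\varepsilon+\frac\Lambda m+o(1)\Big)\frac{d_v}K+\frac1K\sum_u(A_{uv}-q)(\beta^{vis}_{uv}+\beta^{hid}_{uv}).$$

By (2.1), $(b-x)F(x)+a\int_0^xF\ge b$ for all $x\in[0,b]$. The steps of $x_v$ are at most $2/K$, so $\langle F(x_v),x_v\rangle\ge b-2a\,x_v(\delta_v)/K$. It follows that (A.5) is at most
$$(1+a)\,b\,\big(2\varepsilon+\Lambda/m+o(1)\big)\,\nu+|\Sigma^{vis}|+|\Sigma^{hid}|,$$
where, summing over ordered pairs of distinct nodes,
$$\Sigma^{\bullet}=\sum_{u,v}\mathbb E^v\big[(A_{uv}-q)\langle\beta^\bullet_{uv},x_v\rangle\big].$$
Both sums are $o(\nu)$ by Lemma 7 below. Choose $\varepsilon$ small and then $m$ large. The constant in $\nu\le4\rho^{2M}\mathbb EY$ does not depend on $m$, so (A.4) follows. ∎

### A.3 Control of the Remainder Terms

The coefficient of $A_{uv}-q$ depends on events that occur after the query $\{u,v\}$, so these sums are not martingales. We show that this dependence passes through a short description.

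**Lemma 7.** *For fixed $b,M,\varepsilon,m$, both $\Sigma^{vis}$ and $\Sigma^{hid}$ are $o(\nu)$.*

*Proof.* Constants in $O(\cdot)$ may depend on $p,q,b,M,\varepsilon,m$. Any further dependence is shown by a subscript.

Each process $\beta^\bullet_{uv}$ vanishes until $\{u,v\}$ is queried, is $O(1)$, and has $O(1)$ jumps. For any process with $\beta(0)=0$, summation by parts gives
$$|\langle\beta,x\rangle-\langle\beta,x'\rangle|\le(1+2a)\max_{t\le\delta_v}|x(t)-x'(t)|\sum_{t\le\delta_v}|\Delta\beta(t)|.\tag{A.6}$$
Changes of measure below are applied separately to each time in a bracket. This is valid because the term at time $t$ is a function of $(Z,\mathcal H_t)$.

Fix $m'>m$, and put $\chi_v(t)=\mathbf 1\{d_{v,Z_v}(t)<m'\}/L_{v,Z_v}(t)$.

**Step 1: the visible terms under $\mathbb P$.** Work under $\mathbb P^v$ and condition on everything but $Z_v$. The probability that $Z_v=Z_u$ or $d_{v,Z_v}(\delta_v)\ge m'$ is at most $1/K+M/m'$. Hence, by (A.1),
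$$\Sigma^{vis}=\sum_{u,v}\mathbb E\big[(A_{uv}-q)\mathbf 1\{Z_u\ne Z_v\}\langle\beta^{vis}_{uv}\chi_v,x_v\rangle\big]+O\Big(\frac\nu{m'}+\frac\nu K\Big).\tag{A.7}$$

**Step 2: the hidden terms under $\mathbb P$.** The density of $\mathbb P^v$ with respect to $\mathbb P^{uv}$ at time $t$ is $L'_{u,Z_u}(t)$, where the prime omits the partner $v$. Let $\beta^k_{uv}$ and $x^k_v$ be the processes $\beta^{hid}_{uv}L'_{u,Z_u}$ and $x_v$, recomputed from the same history with $Z_u$ replaced by $k$.

While $u$ is hidden, it has fewer than $D$ partners, and fewer than $m$ good partners other than $v$. So $\beta^k_{uv}$ is again $O(1)$ with $O(1)$ jumps. Averaging over $Z_u$ gives
$$\Sigma^{hid}=\frac1K\sum_k\sum_{u,v}\mathbb E^{uv}\big[(A_{uv}-q)\langle\beta^k_{uv},x^k_v\rangle\big].$$
The integrand vanishes outside the event $\Omega_{uv}$ that $\{u,v\}$ is queried by time $\delta_u\wedge\delta_v$. The lower bound in (A.2), applied to $u$, gives
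$$\sum_{u,v}\mathbb P^{uv}(\Omega_{uv})\le2\rho^{2M}\sum_{u,v}\mathbb P^v(\Omega_{uv})\le2\rho^{2M}\nu.$$

Replacing $Z_u$ by $k$ affects only the exposure times of $u$ and of nodes with label $k$ or $Z_u$. Thus $\max_{t\le\delta_v}|x_v^k-x_v|$, averaged over $k$ and $Z_u$, is at most $(1+2M)/K$. By (A.6), replacing $x_v^k$ by $x_v$ costs $O(\nu/K)$.

Now condition on everything but $Z_u$ and $Z_v$. With probability at least $1-3/K-2M/m'$, the labels $Z_u,Z_v,k$ are distinct, $d_{u,Z_u}(\delta_u)<m'$, and $d_{v,Z_v}(\delta_v)<m'$. When $Z_u\ne Z_v$, the density of $\mathbb P$ with respect to $\mathbb P^{uv}$ is $L_{u,Z_u}L_{v,Z_v}$. Therefore
$$\Sigma^{hid}=\frac1K\sum_k\sum_{u,v}\mathbb E\big[(A_{uv}-q)\mathbf 1\{Z_u,Z_v,k\text{ distinct}\}\langle\beta^k_{uv}\chi_u\chi_v,x_v\rangle\big]+O\Big(\frac\nu{m'}+\frac\nu K\Big).\tag{A.8}$$

**Step 3: a short description.** The terms of (A.7) and (A.8) vanish unless $\{u,v\}$ is a bad $m'$-early query. By Lemma 5, there are $O_{m'}(\nu)$ such queries in expectation.

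Take $\eta>0$ with $\varepsilon/\eta$ an integer, and put $\bar x_v=\eta\lfloor x_v/\eta\rfloor$. By (A.6), replacing the second argument of every bracket by $\bar x_v$ costs $O_{m'}(\eta\nu)$.

For each label $k$, let $\mathcal D_k$ list the following data:

1. the $m'$-early queries that are good or have an endpoint with label $k$, with their times and answers;
2. the pairs $(v,\theta_v(m'))$ with $\theta_v(m')<\infty$;
3. for each $v$, the jump times and successive values of $\bar x_v$ up to time $\theta_v(m')$.

A bad query appears in at most two lists. Each entry of the second kind is due to a good $m'$-early incidence or to $D$ $m'$-early incidences. The entries of the third kind number at most one per $\eta K$ $m'$-early incidences. Lemma 5 therefore gives $\sum_k\mathbb E|\mathcal D_k|=O_{m',\eta}(\nu)$.

Each entry has $T^{O(1)}$ possible values. The length of a list has entropy at most $(1+\mathbb E|\mathcal D_k|)\log2$. Writing $H$ for entropy, we get
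$$\frac1K\sum_kH(\mathcal D_k)=O_{m',\eta}\Big(\frac{\nu\log T}K+1\Big).\tag{A.9}$$

We claim that each rounded coefficient of $A_{uv}-q$ is determined by $Z$, $\mathcal D_k$ and the history before $\{u,v\}$ is queried. In (A.7) this holds for every $k$. There are three things to check.

- *The bracket and $\chi_v$.* The time $\delta_v$ can be replaced by $T\wedge\theta_v(m')$. Indeed, if the two differ, then $\chi_v$ vanishes from $\theta_v(m')$ on. Up to that time, the list determines $\chi_v$ and $\bar x_v$.
- *The process $\beta^{vis}_{uv}$.* It depends on earlier answers, on $\bar x_v$, and on the times $\theta^v_w$ of nodes $w$ with label $Z_u$. Since $Z_u\ne Z_v$, these times equal $\theta_w$, which the list determines.
- *The process $\beta^k_{uv}\chi_u$.* It vanishes from $\theta_u(m')$ on. At the times that remain, the list determines $\chi_u$ and contains every query joining $u$ or $v$ to a node with label $k$. It also contains $\theta_w(m')$ and the good queries up to that time, for every $w$ with label $k$. These data determine which nodes with label $k$ would be exposed if $u$ had label $k$. Hence they determine $\beta^k_{uv}$.

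**Step 4: conclusion.** Apply Lemma 9 for each $k$ and average over $k$. By (A.9) and concavity of the square root, both rounded sums are
$$O_{m',\eta}\Big(\sqrt{\nu\,(\nu\log T/K+1)}\Big)=o(\nu).$$
Thus $\limsup|\Sigma^\bullet|/\nu\le O(1/m')+O_{m'}(\eta)$. Let $\eta\to0$ and then $m'\to\infty$. ∎

### A.4 Proof of the Lower Bound in Theorem 3

**Point 1.** By continuity of $a$, we may assume $B\le bK$. Take $M>b$, so that no node reaches degree $D$ and $S=S^*$. Let $T_0$ be the number of queries with no endpoint in $S$. All of them are early.

Count the endpoints of the other queries. For $v\notin S$, every bad partner in $S$ is visible at time $T$, and every good query at $v$ is early. Hence
$$2(T-T_0)\le bK|S|+K\sum_{v\notin S}y_v+G.$$
A query $\{u,v\}$ counted in $Ky_v$ is early and satisfies $\theta_u<\theta_v$. It has an endpoint in $S$, and it is not counted in $Ky_u$. So $K\sum_vy_v\le Y-T_0$.

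Proposition 6 now gives
$$2T\le2\,\mathbb ET_0+a(b)\,\mathbb E[Y-T_0]+(\varepsilon_0+o(1))\,\mathbb EY\le\big((2\vee a(b))+\varepsilon_0+o(1)\big)\,\mathbb EY.$$
Conclude by (A.3), since $\varepsilon_0$ is arbitrary.

**Point 2.** We assume only that $\bar B\gg K$. Take $b$ and $M$ arbitrary. A query is counted in both $Ky_u$ and $Ky_v$ only if it exposes both endpoints by bringing them to degree $D$. There are at most $Y/D$ such queries, so $K\sum_vy_v\le(1+1/D)Y$.

Queries that are not early lie inside $S^*$. By Proposition 6,
$$2(T-\mathbb EY)\le\bar B\,\mathbb E|S^*|\le\frac{\bar B}K\Big(\frac{a(b)+\varepsilon_0}b+\frac2M+o(1)\Big)\mathbb EY.$$
Since $a(b)\le1+b/C_{\rm all}$, taking $b$ and $M$ large gives
$$R(T,B)\ge(2-o(1))\,C_{\rm all}KT/\bar B.\qquad∎\tag{A.10}$$

### A.5 Proof of the Lower Bound in Theorem 2

Fix $\varepsilon\in(0,1/2)$ and take $\Lambda$ from Lemma 8. Use Section A.1 with $M=\varepsilon$ and $m>\Lambda/\varepsilon$. We may assume $\mathbb EN^{bad}=O(KT/\bar B)$, which is $o(T)$. Then $\mathbb E|S^*|=O(T/\bar B)$ by (A.3).

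Put $\gamma=(T/(K\bar B^2))^{1/3}$, which tends to 0, and $n_0=\lceil\gamma\bar B\rceil$. A label is *large* once it has $n_0$ exposed nodes. An exposed node $v$ is *late* if, at time $\theta_v$, its label has more than $n_0+m$ exposed nodes and at most $\gamma K$ labels are large. Let $N$ be the number of late nodes.

**Many nodes are late.** By Markov's inequality, with probability $1-O(\gamma)$ at most $\gamma K$ labels ever become large. In that case, each label has at most $n_0+m$ exposed nodes that are not late. Counting the good queries gives
$$T-N^{bad}\le G+(n_0+m)|S^*|+\bar BN/2.$$
Taking expectations,
$$\mathbb EN\ge(2-o(1))\,T/\bar B.\tag{A.11}$$

**Early incidences are spread over the labels.** Let $\Gamma$ be the set of labels that are large at some time when at most $\gamma K+1$ labels are large. Then $|\Gamma|\le\gamma K+1$. Let $U_k$ count the early incidences $(t,v)$ with $Z_v=k$. We claim that
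$$\mathbb E\sum_{k\in\Gamma}U_k=o(\mathbb EY).\tag{A.12}$$

Follow $\Psi(U)=(\|U\|_2^2+K^4)^{1/2}$ as the incidences arrive. An early incidence $(t,v)$ increases it by at most $(U_{Z_v}+1)/\Psi(U)$. Let $U^v$ be the vector at time $t-1$, recomputed as if $v$ had no label. Only the contributions of $v$ and its good partners change, so $\|U-U^v\|_1=O(K)$. The increase is therefore at most $U^v_{Z_v}/\Psi(U^v)+O(1/K)$.

The vector $U^v$ does not depend on $Z_v$, and $K^{-1}\sum_kU^v_k\le K^{-1/2}\Psi(U^v)$. By (A.1), the final vector satisfies $\mathbb E\Psi(U)\le K^2+O(\nu/\sqrt K)$. Since $\sum_{k\in\Gamma}U_k\le\sqrt{\gamma K+1}\,\Psi(U)$ and $Y\ge\sqrt{T/2}\gg K^{5/2}$, the claim follows.

**Late nodes are expensive.** The late nodes outside $S$ number at most $\sum_{k\in\Gamma}U_k/D$, whose expectation is $o(\mathbb EY/K)$.

For $k\ne Z_v$, consider the answers at the first $m$ early incidences of $v$ whose other endpoint has label $k$. Let $n_{v,k}\le m$ be their number and $\hat L_{v,k}$ their likelihood ratio.

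Suppose that $v\in S$ is late, with $Z_v=k$ and $\theta_v=t$. At least $K-D$ labels are absent from its partners at time $t$. Giving $v$ one of them divides the probability of $(Z,\mathcal H_t)$ by $L_{v,k}(t)$. After this change, label $k$ has lost at most $m+1$ exposed nodes, and at most one new label is large. So in the new configuration $k\in\Gamma$ and $n_{v,k}=m$. It follows that
$$\mathbb EN\le\frac1{K-D}\,\mathbb E\sum_{k\in\Gamma}\ \sum_{v:Z_v\ne k}\hat L_{v,k}\mathbf 1\{n_{v,k}=m\}+o(\mathbb EY/K).$$

We have $\hat L\,\mathbf 1\{n=m\}\le\hat L-\hat L\wedge\Lambda+\Lambda n/m$. Telescope $\hat L-1$, and apply Lemma 8 with $f(x)=1-x/C_{\rm one}$. The inner sum is then at most $(1/C_{\rm one}+2\varepsilon)U'_k+Q_k$, where $U'_k=\sum_vn_{v,k}$.

Given $Z$, the term $Q_k$ is a martingale sum with at most $U'_k$ nonzero increments, each $O(1)$. Hence $\mathbb E\sum_k|Q_k|=O(\sqrt{K\,\mathbb EY})=o(\mathbb EY)$.

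A query counted twice in $\sum_{k\in\Gamma}U'_k$ is also counted in $\sum_{k\in\Gamma}U_k$. So $\sum_{k\in\Gamma}U'_k\le Y+\sum_{k\in\Gamma}U_k$, and (A.12) gives
$$\mathbb EN\le\frac{1/C_{\rm one}+2\varepsilon+o(1)}{(1-\varepsilon)K}\,\mathbb EY.$$
Combine this with (A.11) and (A.3), and let $\varepsilon\to0$. ∎

## B Proof of the Upper Bounds

Recall that $B$ now stands for $\lfloor\bar B\rfloor$. Since $R(T,B)\le T$, we may assume $\liminf B/K>C_{\rm one}$.

The *capacity* of a pool is $\sum(B-d_v)$, summed over its members. A pool of capacity at least $hB$ has at least $h$ available members.

We couple GROW and SEARCH with ideal versions whose references are pure and inexhaustible. In the ideal versions, successive newcomers give independent and identically distributed outcomes. The coupling is exact until a node is wrongly accepted or references run out. Events of probability $O(1/T)$ add only $O(1)$ to the regret.

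### B.1 Core-sets

Run GROW$(h,n)$ from a pure pool, with $h=o(K)$. By Lemma 1, a newcomer is correctly accepted with probability between $x_1/(C_{\rm one}K)$ and $1/K$. It is wrongly accepted with probability at most $\mathbb P_q(L_h>1)\le e^{-ch}$. It uses at most $h$ references, and at most $x_1+h/K$ on average.

Each correct acceptance adds $B-h$ to the capacity. Ignoring wrong acceptances, the change $\zeta$ in capacity satisfies
$$\mathbb E\zeta\ge x_1\Big(\frac{B-h}{C_{\rm one}K}-1\Big)-\frac hK\ge\frac{cB}K,\qquad \mathbb E\zeta^2=O(B^2/K).\tag{B.1}$$
So Lemma 10 applies.

The initial pool of an attempt is pure with probability at least $K^{-2h_K}$, and its capacity is $2h_KB$. Suppose it is pure. With probability $1-o(1)$, it stays pure, its capacity stays above $h_KB$, and it ends with at least $cK^4$ available members. Since the oldest members are used first, at most $h_K$ of the available ones have served as references. As $h_T=o(K)$, the groups can be formed. No pair among their members has yet been queried.

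If the groups are not jointly pure, then some union of two adjacent groups is impure. That union contains a node sharing its label with fewer than half of the others. By Hoeffding's inequality, for large $c_0$, the purity test errs with probability at most $T^{-4}$. The same holds for each comparison of two pure core-sets.

The attempts are independent, and each passes with probability at least $\frac12K^{-2h_K}$. So $4K^{2h_K+2}$ attempts produce $K^2$ core-sets, except with probability $e^{-K^2/4}$. By symmetry, pure core-sets have independent uniform labels. Hence $K^2$ of them cover all labels, except with probability $Ke^{-K}$. An attempt and its comparisons use at most $K^6$ queries.

In summary, with probability $1-O(1/T)$, Step 1 of either algorithm succeeds within $K^{O(\log K)}=T^{o(1)}$ queries. Each member of a core-set has then been used at most $h_K+3h_T+1\le B/2$ times.

### B.2 Proof of the Upper Bound in Theorem 2

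We use only (H) and $K^2\le B\le\sqrt{2T}$. The core-set has capacity at least $K^3B/2$. Apply (B.1), Lemma 10 and a Chernoff bound. With probability $1-O(1/T)$, Step 2 makes no error, does not abort, and adds at least $(2+\varepsilon)T/B$ members.

Step 2 makes at most $nh_T$ queries. So at most $h_T+2nh_T/B=o(T/B)$ members serve as references. At least $(2+\varepsilon/2)T/B>B$ new members remain, with no query among them. The regular graph of Step 3 therefore exists and has at least $T$ edges, all good.

Each newcomer in Step 2 makes at most $x_1$ bad queries on average. The regret is at most
$$nx_1+T^{o(1)}=(2+2\varepsilon+o(1))\,C_{\rm one}KT/B.\qquad∎$$

### B.3 Proof of the Upper Bound in Theorem 3

Put $z_0=0$ and $z_j=x_{\lambda_j}$. Let $\tilde F$ interpolate $F$ linearly at $z_0,\dots,z_J$. By Lemma 1, the slopes of $F$ and $\tilde F$ differ by at most $1/J$. So $|\tilde F-F|\le x/J$ on $[0,x]$.

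**One call to SEARCH.** The likelihood ratio of a wrong pool is a nonnegative martingale. So the probability of a wrong acceptance is at most $KT^{-3}$.

The right pool has rank $\lceil\omega K\rceil$, where $\omega$ is uniform on $[0,1]$. With probability $F(z_{j-1})-F(z_j)$, the first infinite stopping time for this pool is $\tau_{\lambda_j}$. In that case its ratio reaches $T^3$ after $O(\log T)=o(K)$ answers, in probability. By the law of large numbers, when this pool is visited in round $j$, the wrong pools have used
$$K\big(z_{j-1}+\omega(z_j-z_{j-1})+o(1)\big)$$
queries, in probability.

Hence, for $y\le x$, the probability of acceptance within $yK$ queries tends to $1-\tilde F(y)$. Since $z_J>x$, the probability that round $J$ ends within $xK$ queries tends to 0. Therefore
$$\mathbb EX\sim K\int_0^x\tilde F,\qquad \mathbb EW\sim B\,(1-\tilde F(x))+Kx\tilde F(x).$$

Let $\tilde a=\mathbb EW/\mathbb EX$. In point 1, choose $x$ and $J$ so that $\lim\tilde a$ exceeds 2 and is arbitrarily close to $a(b)$. In point 2, choose them so that $\lim K\tilde a/B$ is arbitrarily close to $1/C_{\rm all}$.

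**The pools do not run out.** One call changes the total capacity by $W-2X$, whose mean is $(1-2/\tilde a)\,\mathbb EW\ge cB$. By symmetry, the change for a given pool has mean at least $cB/K$ and second moment $O(B^2/K)$. By Lemma 10, all capacities stay above $K^3B/4\ge xKB$, except with probability $Ke^{-cK^3}$.

**The budget can be spent.** Since $n\ge\sqrt T$, Hoeffding's inequality shows that the $n$ values of $W$ sum to at least $(2+\varepsilon)T$, with probability $1-O(1/T)$.

Suppose Step 3 cannot continue. The available members of each pool have then been queried pairwise, so each pool has at most $B$ of them. The sum of all degrees is thus at least $(2+\varepsilon)T-KB^2\ge2T$. So $T$ queries have been made.

All queries in Step 3 are good. The regret is at most
$$n\,\mathbb EX+T^{o(1)}=(2+2\varepsilon+o(1))\,T/\tilde a,$$
which proves both points. ∎

### B.4 Proof of Corollary 4

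Pass to a subsequence along which $\bar B/K$ converges in $[0,\infty]$. For a positive finite limit, use Theorem 3 and points 3 and 4 of Lemma 1. For the limit 0, monotonicity in $B$ gives $R(T,B)\sim T$. For an infinite limit, the lower bound is (A.10). The upper bound comes from Section B.2 if $\bar B\ge K^2$, and from Theorem 3 otherwise. Point 3 of Lemma 1 completes the proof. ∎

## C Probabilistic Inequalities

**Proof of Lemma 1.** If $\mathbb E_q\tau<\infty$, then $\mathbb P_p(\tau<\infty)=\mathbb E_qL_\tau$. Randomizing between two rules shows that $F$ is convex. Running one after the other shows that $F(x+y)\le F(x)F(y)$.

Let $\phi(y)=\inf_\tau\mathbb E_q[yL_\tau+\tau]$. This function is concave, vanishes at 0, and satisfies
$$\phi(y)=y\wedge\big(1+\mathbb E_q\phi(yL_1)\big).$$
So $\{y:\phi(y)=y\}$ is an interval $[0,C]$ with $C\ge1$. The rule $\tau_1$ shows that $C$ is finite.

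For $y\ge C$ we have $\phi(y)=1+\mathbb E_q\phi(yL_1)$, using continuity at $y=C$. Thus $\phi(yL_n)+n$, stopped at $\tau_{C/y}$, is a nonnegative martingale. By Fatou's lemma, $\tau_{C/y}$ attains $\phi(y)$. In other words, $\tau_\lambda$ minimizes $\mathbb E_q[L_\tau+\lambda\tau/C]$. For $\lambda=1$, so does $\tau=0$. This proves points 1 and 2, with $C=\mathbb E_q\tau_1/\mathbb P_p(\tau_1=\infty)$ in place of $C_{\rm one}$.

For a real random walk $(\sigma_n)$ started at 0 and $\tau=\min\{n\ge1:\sigma_n\le0\}$, the Sparre Andersen–Spitzer identities [7, Section XII.7] state that
$$\mathbb E\tau=\exp\sum_{n\ge1}\frac{\mathbb P(\sigma_n>0)}n,\qquad \mathbb P(\tau=\infty)=\exp\Big(-\sum_{n\ge1}\frac{\mathbb P(\sigma_n\le0)}n\Big).$$
Apply them to $\log L_n$. Since $\mathbb P_q(L_n>1)+\mathbb P_p(L_n\le1)$ is the numerator in (1.1), we get $C=C_{\rm one}$.

For point 3, Jensen's inequality and Wald's identity give $F(x)\ge e^{-x\,\mathrm{kl}}$. Submultiplicativity and point 1 give $F(x)\le e^{-x/C}$. By Wald's identity again,
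$$C\,\mathrm{kl}=\frac{\mathbb E_q[-\log L_{\tau_1}]}{\mathbb E_q[1-L_{\tau_1}]}\le\frac1{\ell(0)},$$
because $\ell(0)\le L_{\tau_1}\le1$.

For point 4, the ratio in (2.1) extends continuously to $x=0$ with value $1+b/C$. This gives the continuity of $a$ and its lower bound. The upper bound follows from $xF(x)\le\int_0^xF$ and $\int_x^\infty F\le F(x)\,C_{\rm all}$. Finally, if $b\le C$, then $F(x)\ge1-x/b$. The numerator in (2.1) is then at most $2x-x^2/b$, and the denominator is at least $x-x^2/(2b)$. Hence $a(b)\le2$. ∎

**Lemma 8.** *For every $\varepsilon>0$ there is $\Lambda\ge1$ with the following property. For each right tangent $f$ to $F$, there is a function $g$ with $|g|\le\Lambda$ such that every binary word $\xi_1,\dots,\xi_n$, $n\ge0$, satisfies*
$$L_n\wedge\Lambda\ge f(n)-\varepsilon n+\sum_{i\le n}g(L_{i-1})(\xi_i-q).$$

*Proof.* Write $f(x)=\alpha-\kappa x$, with $0\le\kappa\le1$. Given $\tau$ with finite mean, let $\tau'=\tau$ if $L_\tau\le\Lambda$. Otherwise, let $\tau'$ be the next time at which $L\le1$. For large $\Lambda$, Wald's identity and $\mathbb E_qL_\tau\le1$ give
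$$\mathbb E_q[\tau'-\tau]\le\frac{\mathbb E_q[\log(\rho L_\tau);L_\tau>\Lambda]}{\mathrm{kl}}\le\varepsilon\,\mathbb E_q(L_\tau-1)_+\le\varepsilon\,\mathbb E_q(1-L_\tau)_+\le\varepsilon\,\mathbb E_q\tau.$$
Hence $\mathbb E_q[L_\tau\wedge\Lambda]\ge\mathbb E_qL_{\tau'}\ge\alpha-(\kappa+\varepsilon)\mathbb E_q\tau$.

So the function $\psi(y)=\inf_\tau\mathbb E_q[(yL_\tau)\wedge\Lambda+(\kappa+\varepsilon)\tau]$ satisfies
$$\psi(1)\ge\alpha,\qquad 0\le\psi(y)\le y\wedge\Lambda,\qquad \psi(y)\le\kappa+\varepsilon+\mathbb E_q\psi(yL_1).$$
With $g(y)=\psi(y\ell(1))-\psi(y\ell(0))$, the last inequality gives
$$\psi(L_i)\ge\psi(L_{i-1})-\kappa-\varepsilon+g(L_{i-1})(\xi_i-q).$$
Sum over $i$. ∎

**Lemma 9.** *In the setting of Section A.1, let $\mathcal D$ be a discrete random variable. Let $g_t$ be bounded functions of $(Z,\mathcal H_{t-1},\mathcal D)$ that vanish when $e_t$ is good. Then*
$$\Big|\mathbb E\sum_tg_t(A_t-q)\Big|^2\le\frac{H(\mathcal D)}2\,\mathbb E\sum_tg_t^2.$$

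*Proof.* Let $\pi_t=\mathbb E[A_t\mid Z,\mathcal H_{t-1},\mathcal D]-\mathbb E[A_t\mid Z,\mathcal H_{t-1}]$. The expectation on the left equals $\mathbb E\sum_tg_t\pi_t$. Pinsker's inequality and the chain rule for mutual information give
$$2\sum_t\mathbb E\pi_t^2\le\sum_tI(A_t;\mathcal D\mid Z,\mathcal H_{t-1})\le H(\mathcal D).$$
Conclude by the Cauchy–Schwarz inequality. ∎

**Lemma 10.** *Let $\zeta_i\in[-B,B]$ be independent and identically distributed. Suppose that $\mathbb E\zeta_i\ge cB/K$ and $\mathbb E\zeta_i^2\le B^2/(cK)$ for some $c\in(0,1]$. Then, for all $y>0$,*
$$\mathbb P\Big(\exists n:\ \sum_{i\le n}\zeta_i\le\frac{cnB}{2K}-yB\Big)\le e^{-c^2y/2}.$$

*Proof.* Put $\mu=c^2/(2B)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb Ee^{-\mu\zeta_i}\le e^{-c^3/(4K)}$. Apply the maximal inequality to the supermartingale $\exp\big(-\mu\sum_{i\le n}\zeta_i+nc^3/(4K)\big)$. ∎
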